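\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Minimal Control Time in Transport Dynamics\\ with Analytic Gradient Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

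\begin{abstract}
A self-interacting population is driven by a second population, whose mass and rate of change are bounded. We study the least time needed to bring the first one within Wasserstein distance $\eps$ of a target on a cube. We assume dimension $d\ge2$, an initial density of bounded variation, and analytic gradient kernels, with a cross-interaction potential that is nonzero, integrable and bounded on a complex strip. The first population must stay in a ball. The second may stand anywhere, and its two bounds must exceed thresholds independent of the target and of $\eps$.

For target densities in a ball of $C^s$, the worst-case time is $\eps^{-d/((d+2)(s+1))}$ up to logarithms, where $s=0$ stands for arbitrary measures. For a uniform initial density we also characterize the time needed by each single target: up to terms $\log(1/\eps)$ and a factor $2$ in the accuracy, it is polynomially equivalent to the size of the smallest Boolean circuit that samples the target. Finally, if one-way functions exist, no randomized polynomial-time algorithm can distinguish very short minimal times from nearly the longest possible ones.
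\end{abstract}

\section{Introduction}

Let $\rho(t)$ be the distribution of a crowd, and let $\nu(t)$ describe a population of stewards who influence it. In the model of Bongini and Buttazzo \cite{BB} the crowd obeys the continuity equation
\begin{equation}\label{state}
\frac{\partial\rho}{\partial t}=-\dive_x\big((K*\rho+H*\nu)\rho\big),\qquad \rho(0)=\rho_0,
\end{equation}
where $K$ and $H$ are the self-interaction and cross-interaction kernels. The control $\nu$ is a Lipschitz curve of positive measures, whose mass may vary up to a bound $M$. It is proved in \cite{BB} that optimal controls exist for many costs, among them the distance $\W(\rho(T),\mu)$ from a desired configuration $\mu$.

Existence leaves open the questions that motivate the model. Which configurations can the stewards produce, and how quickly? Does the passage from individuals to a density make the optimization tractable? The second question matters because the curse of dimensionality is the reason given in \cite{BB} for working with densities.

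We study these questions for analytic gradient kernels in dimension $d\ge2$, under the assumptions of Section \ref{sec:model}. The kernel $K$ is unrelated to $H$, so the stewards cannot in general cancel it. Their mass and rate of change are bounded by large fixed constants. The setting differs from \cite{BB} in two further respects: the reflecting wall is replaced by the constraint that the crowd stay in a ball, and the stewards may stand outside this ball. Let $\tau(\mu,\eps)$ be the least time in which $\mu$ can be reached with error $\eps$. We prove the following.
\begin{itemize}
\item If $\rho_0$ is uniform on a cube, the minimal time of \emph{each} target is polynomially equivalent, up to $\log(1/\eps)$ and a doubling of $\eps$, to the size of the smallest circuit sampling that target (Theorem \ref{th:equiv}). At this level of precision the kernels play no role.
\item Over a ball of $C^s$ densities, the largest minimal time is $\eps^{-d/((d+2)(s+1))}$ up to logarithms (Theorem \ref{th:rates}). In the plane this gives $\eps^{-1/2}$ for arbitrary targets and $\eps^{-1/4}$ for Lipschitz densities.
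\item If one-way functions exist, the minimal time cannot be approximated in polynomial time much better than by the worst-case bound (Theorem \ref{th:hard}). This applies to fixed Gaussian kernels in the plane.
\end{itemize}

Work on \eqref{state} and its variants has mostly concerned mean-field limits \cite{FPR}, numerical strategies \cite{ABCK} and optimality conditions, recently for Wasserstein terminal costs \cite{SDL}. Feedback laws for diffusing followers are surveyed in \cite{dB}, and local controllability of finitely many observables of a nonlocal equation is proved in \cite{GPS}. Minimal times are known when the control is an arbitrary Lipschitz field acting in a subregion \cite{DMR}. For restricted families of fields without self-interaction, see \cite{AC,AS,RZ}. The work closest to our question is \cite{CLLS}, where the minimal time for approximating a diffeomorphism is identified with a sub-Finsler distance and computed for ReLU fields in one dimension. None of these papers gives a rate for \eqref{state}.

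Our strategy first shrinks the crowd to a very small region. There it suffices to cancel a Taylor polynomial of the self-interaction, and the stewards can make every individual perform a computation on the binary digits of its position. In one unit of time they can also impose about $n^d$ independent displacements of size roughly $e^{-n}$. Repeating this $n$ times, and then reading about $n$ digits of each displacement, transmits $n^{d+2}$ words to the crowd in time nearly $n$.

Several ingredients come from other fields. Computation by piecewise affine maps goes back to Moore \cite{Mo}. Analog systems are compared with circuits by Siegelmann and Sontag \cite{SS}, and with Turing machines in \cite{BGP}. Compositions of H\'enon maps are used for approximation by Turaev \cite{Tu}. Storing many digits in one parameter is the bit extraction method of \cite{BMM,YZ}, and prescribing symbolic dynamics by tiny perturbations appears in \cite{HGO}. The lower bound uses the metric entropy of analytic functions \cite{KT}. The passage from circuits to hardness follows \cite{RR,KC}.

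Section \ref{sec:prel} fixes the model and Section \ref{sec:problem} states the results. Section \ref{sec:fields} describes the velocity fields at our disposal, and Section \ref{sec:steer} contains the main construction. Section \ref{sec:appl} proves the lower bounds and the applications. The realization of computations by flows is postponed to the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Wasserstein distance and sampling circuits}

We write $\PP(A)$ for the probability measures on $A$. The space $\M_M(\R^d)$ of positive measures of mass at most $M$ carries the bounded Lipschitz distance. The distance $\W(\mu,\mu')$ is the least expectation of $|X-X'|$ over couplings of $\mu$ and $\mu'$, or equivalently the supremum of $\int\varphi\,d(\mu-\mu')$ over $1$-Lipschitz functions $\varphi$. Throughout, $Q=[0,1]^d$, $0<\eps\le1/4$, and $\log$ is the logarithm in base $2$.

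A \emph{circuit} is a finite acyclic network of AND gates, NOT gates and constants. Its \emph{size} is the total number of inputs, gates and outputs. Feed it independent fair bits, and read its output as a point of $\R^d$ in fixed-point binary notation. The law of this point is said to be \emph{generated} by the circuit.

\begin{definition}
The \emph{sampling complexity} $S(\mu,\eps)$ is the least size of a circuit that generates a law $\mu'$ with $\W(\mu,\mu')\le\eps$.
\end{definition}

We use two standard facts \cite{AB}. Arithmetic on $m$-bit numbers has circuits of size polynomial in $m$. There is also a universal circuit, of size polynomial in $S$, that evaluates any circuit of size at most $S$ from its description.

\subsection{The model}\label{sec:model}

The following assumptions are in force in the whole paper.
\begin{description}
\item[(A1)] $d\ge2$, and $\Omega$ is an open ball centered at $0$. The probability measure $\rho_0$ has a density in $BV(\R^d)$. Both $Q$ and $\supp\rho_0$ lie in a smaller ball $B(0,R_0)$.
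\item[(A2)] $K=\nabla U$, with $U$ real analytic on $\R^d$.
\item[(A3)] $H=\nabla W$, where $W\in L^1(\R^d)$ is real, is not identically zero, and has a bounded holomorphic extension to some strip $\{|\operatorname{Im}z|<a\}$.
\end{description}
For example, $W$ and $U$ may be any finite combinations of attractive and repulsive Gaussians, with $W\ne0$.

\begin{definition}
Given $M,L>0$, a pair $(\nu,\rho)$ is \emph{admissible} on $[0,T]$ if $\nu:[0,T]\to\M_M(\R^d)$ is $L$-Lipschitz and $\rho\in C([0,T];\PP(\Ob))$ solves \eqref{state} in the sense of distributions on $\R^d$.
\end{definition}

The velocity is Lipschitz near $\Ob$, so $\rho(t)$ is the image of $\rho_0$ under its flow \cite[Section 8.1]{AGS}. The flow and its inverse have $C^2$ norms growing at most exponentially. Hence the total variation of the density satisfies
\begin{equation}\label{BV}
|D\rho(t)|(\R^d)\le e^{C(t+1)}.
\end{equation}
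The letters $c,C$ denote positive constants that may change from line to line. They depend only on the data in (A1)--(A3), on $M$, and on the exponent $s$ below.

\section{The minimal time problem}\label{sec:problem}

\begin{problem}
Given $\mu\in\PP(Q)$ and $\eps$, find
$$\tau(\mu,\eps)=\inf\big\{T\ge0\ :\ \W(\rho(T),\mu)\le\eps\text{ for some pair admissible on }[0,T]\big\}.$$
\end{problem}

In Section \ref{sec:fields} we define constants $M_0,L_0$ depending only on $K,H,\Omega,R_0$. \emph{All four theorems below assume} (A1)--(A3), $M\ge M_0$ \emph{and} $L\ge L_0$. The first one is the source of all our upper bounds.

\begin{theorem}\label{th:main}
Suppose that $\mu\in\PP(Q)$ is within distance $\eps$ of a convex combination of $N$ laws, each generated by a circuit of size at most $S$. Then
$$\tau(\mu,2\eps)\le N^{\frac1{d+2}}\Big(S+\log N+\log\frac1\eps\Big)^C.$$
If $N=1$, the control can be supported on a finite set independent of $\mu$, $\eps$ and time.
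\end{theorem}

\begin{theorem}\label{th:equiv}
Let $\rho_0$ be uniform on $Q$. Then for every $\mu\in\PP(Q)$
$$\tau(\mu,2\eps)\le\Big(S(\mu,\eps)+\log\frac1\eps\Big)^C,\qquad
S(\mu,2\eps)\le\Big(\tau(\mu,\eps)+\log\frac1\eps\Big)^C.$$
\end{theorem}

Set $\mathcal F_0=\PP(Q)$. For $s>0$, let $\mathcal F_s$ be the set of probability densities on $Q$ with $\|f\|_{C^s(Q)}\le2$, where $C^s$ means $C^{s-1,1}$ for integer $s$.

\begin{theorem}\label{th:rates}
For every $s\ge0$ and all sufficiently small $\eps$,
$$c\,\eps^{-\frac{d}{(d+2)(s+1)}}\le\sup_{\mu\in\mathcal F_s}\tau(\mu,\eps)\le\eps^{-\frac{d}{(d+2)(s+1)}}\Big(\log\frac1\eps\Big)^C.$$
\end{theorem}

For the last result, let $m$ be a power of two. To a list of bits $\omega=(\omega_k)$, indexed by $k\in\{0,\dots,m-1\}^d$, associate
\begin{equation}\label{atoms}
\mu_\omega=m^{-d}\sum_k\delta_{(k+\omega_ke_1/2)/m},\qquad \tau_\omega=\tau\Big(\mu_\omega,\frac1{32m}\Big).
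\end{equation}
By Theorem \ref{th:rates}, $\tau_\omega\le m^{d/(d+2)}(\log m)^C$ for every $\omega$ when $m$ is large.

\begin{theorem}\label{th:hard}
Assume that one-way functions exist. There is $c>0$ such that, for every $0<\beta<d/(d+2)$, no randomized polynomial-time algorithm with input $\omega$ distinguishes, for all large $m$ and with error probability at most $1/3$, the case $\tau_\omega\le m^\beta$ from the case $\tau_\omega\ge c\,m^{d/(d+2)}$.
\end{theorem}

\begin{remark}
Some lower bound on $M$ is necessary. If $K(x)=-Ax$ with $A>M\operatorname{Lip}(H)$, the diameter of the crowd decreases under every control.
\end{remark}

\section{The class of attainable velocity fields}\label{sec:fields}

Since $W\ne0$, its Fourier transform has no zero on some closed ball $\overline B(\xi_0,2\varrho)$. Fix a real Schwartz function $\varphi_0$ with $\varphi_0(0)=1$ and spectrum in $B(0,\varrho)$.

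\begin{lemma}\label{le:cone}
(i) If $f\in L^1(\R^d;\mathbb C)$ has spectrum in $B(\xi_0,2\varrho)$, then $\operatorname{Re}f=W*\sigma$ for a real function $\sigma$ with $\|\sigma\|_1\le C\|f\|_1$.

(ii) Every smooth gradient field is a limit in $C^3(\Ob)$ of fields $H*\nu$, with $\nu\ge0$ finitely supported.
\end{lemma}

\begin{proof}
Wiener's lemma \cite[Chapter VIII]{Ka} gives $g\in L^1$ with $\hat g\hat W=1$ on any prescribed compact set where $\hat W$ has no zero. For (i), take $\sigma=\operatorname{Re}(g*f)$.

For (ii), fix $0<\kappa\le1$ such that $\varphi_0(\kappa x)\neq0$ on $\Ob$. The functions $e^{i\xi_0\cdot x}\varphi_0(\kappa x)P(x)$, with $P$ a complex polynomial, are dense in $C^4(\Ob;\mathbb C)$, and (i) applies to them. Thus the given field is approximated by fields $H*\sigma$. The derivatives of $H$ are bounded, so we may take $\sigma$ continuous with compact support. To make $\sigma$ nonnegative, add $\|\sigma\|_\infty\chi(\cdot/R)$, where $\chi\ge0$ is a smooth cutoff equal to $1$ near $0$. The added field is a multiple of $W*\nabla(\chi(\cdot/R))$, which tends to zero in $C^3$ as $R\to\infty$. Finally, take Riemann sums.
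\end{proof}

Let $\mathcal V$ be the set of polynomial gradient fields of degree at most $3$ with $C^3(\Ob)$ norm at most $1$.

\begin{proposition}\label{pr:feedback}
There are $\lambda\ge1$ and a Lipschitz map $(\theta,V,\rho)\mapsto\nu$, from $[-1,1]\times\mathcal V\times\PP(\Ob)$ to the positive measures on a fixed finite set, with the following properties. Write
$$K*\rho+H*\nu=\theta\lambda x+V+E_\rho,$$
where the dependence of $E_\rho$ on $\theta,V$ is omitted. On $\Ob$,
\begin{equation}\label{rem}
|E_\rho(x)|\le C|x|^4,\quad |DE_\rho(x)|\le C|x|^3,\quad |E_\rho(x)-E_{\rho'}(x)|\le C|x|^4\W(\rho,\rho').
\end{equation}
If $V=0$, then
\begin{equation}\label{contr}
|E_\rho(x)|\le(\lambda-1)|x|\qquad\text{on }B(0,R_0).
\end{equation}
On $\partial\Omega$, the outer normal component of $K*\rho+H*\nu$ is at most $-2$.
\end{proposition}

\begin{proof}
The $3$-jets at $0$ of the fields $H*\nu$ in Lemma \ref{le:cone}(ii) form a dense convex cone in the finite-dimensional space of jets of gradient fields. This cone is therefore the whole space. Choose a basis $(j_k)$ and finitely supported measures $\nu_k^\pm\ge0$ producing the jets $\pm j_k$. For $|a_k|\le A$, the measure
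$$\nu[a]=\frac12\sum_k\big((A+a_k)\nu_k^++(A-a_k)\nu_k^-\big)$$
is positive and produces the jet $\sum a_kj_k$. Fix $A$ so large that we obtain the jets of all gradient fields of $C^3$ norm at most $3+\sup_\rho\|K*\rho\|_{C^3}$. Let $\lambda-3$ bound the Lipschitz constants on $\Ob$ of all fields $K*\rho+H*\nu[a]$.

Next choose $\nu_\pm$ with $\|H*\nu_\pm\mp\lambda x\|_{C^3}\le1$. Lastly, choose $\nu_*$ such that $H*\nu_*$ is within $1$ in $C^3$ of a gradient field that vanishes on $B(0,R_0)$ and points strongly inward on $\partial\Omega$. Set
$$\nu=\nu_*+\theta^+\nu_++\theta^-\nu_-+\nu[a],$$
where $\theta^\pm$ are the positive and negative parts of $\theta$, and $a$ is chosen so that $E_\rho$ has zero $3$-jet at $0$. The choice of $A$ permits this, and $a$ is Lipschitz in $(\theta,V,\rho)$. Taylor's formula gives \eqref{rem}. The choice of $\lambda$ gives \eqref{contr}, and that of $\nu_*$ gives the boundary inequality.
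\end{proof}

A \emph{schedule} is a pair of $1$-Lipschitz curves $\theta(t)\in[-1,1]$ and $V(t)\in\mathcal V$, inserted in this feedback. In Lemma \ref{le:write} only, we also add a prescribed positive measure. Its mass, its Lipschitz constant in time and the size of its field are at most $1$.

The resulting velocity is Lipschitz in $(x,\rho)$ and points inward on $\partial\Omega$. Picard iteration on characteristics thus gives a unique solution in $\PP(\Ob)$, which is uniformly Lipschitz in time. The control therefore has mass at most $M_0$ and Lipschitz constant at most $L_0$, with $M_0,L_0$ independent of the schedule. These are the thresholds of Section \ref{sec:problem}. If $\rho,\rho'$ follow the same schedule, Gronwall's lemma gives for their characteristics
\begin{equation}\label{gron}
|X(t)-X'(t)|\le Ce^{Ct}\big(|X(0)-X'(0)|+\W(\rho(0),\rho'(0))\big).
\end{equation}

The next lemma limits what any control can achieve.

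\begin{lemma}\label{le:flow}
Let $T\ge0$ and $m=T+\log(1/\eps)$. There is a family of at most $\exp(Cm^{d+2})$ maps with the following properties. Each map is computed from the first $Cm$ binary digits of its argument by a circuit of size $m^C$. For any measurable curves $\rho(t)\in\PP(\Ob)$, $\nu(t)\in\M_M(\R^d)$ and any time interval of length at most $T$, one of the maps approximates the flow of $K*\rho+H*\nu$ over that interval within $\eps$, along all trajectories that stay in $\Ob$. The same holds for backward flows.
\end{lemma}

\begin{proof}
Fix a closed cube $Q'$ containing $2\Omega$. The velocities are uniformly bounded and holomorphic on a fixed complex neighborhood of $Q'$. For a small fixed $t_0$, all flow maps over intervals of length at most $t_0$ are then uniformly bounded and holomorphic on a smaller neighborhood. Their Chebyshev coefficients on $Q'$ decay geometrically.

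Each such map is therefore within $2^{-k}$ of a polynomial of degree $Ck$ in each variable, whose Chebyshev coefficients have $Ck$ bits. There are at most $\exp(Ck^{d+1})$ such polynomials, and each is evaluated within $2^{-k}$ by a circuit of size $k^C$. Compose at most $1+T/t_0$ of these evaluations. The true maps are $e^{Ct_0}$-Lipschitz, so the accumulated error is at most $e^{C(T+1)}2^{-k}$. For $k=\lceil Cm\rceil$ this is less than $\eps$, and the computed points stay in $Q'$.
\end{proof}

Most of our construction takes place at a small scale $r$, in the coordinates $u=x/r$. The following lemma brings the crowd back to its natural size.

\begin{lemma}\label{le:exit}
Let $\mu\in\PP(Q)$ and let $\eps_0>0$ be small. There is a map $\Psi:Q\to B(0,C)$, computed by a circuit of size $(\log(1/\eps_0))^C$, with the following property. For every $r\le\eps_0^C$ there is a schedule of duration $t_1\le C\log(1/r)$, starting from $\theta=0$, $V=0$, such that $\W(\rho(t_1),\mu)\le C\eps_0$ whenever there are random variables $u,X$ satisfying
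$$ru\sim\rho(0),\qquad X\sim\mu,\qquad \mathbb P\big(|u-\Psi(X)|>\eps_0\big)\le\eps_0.$$
\end{lemma}

\begin{proof}
Take $V=0$ and $\theta(t)=\min\{t,1\}$. Put $\alpha(t)=\lambda\int_t^{t_1}\theta$, with $t_1$ determined by $e^{\alpha(0)}=1/r$. Along a characteristic, $z=e^\alpha x$ satisfies
$$\dot z=e^\alpha E_\rho(x),\qquad z(0)=x(0)/r,\qquad z(t_1)=x(t_1).$$
Solve the closed-loop equation backward from $\bar\rho(t_1)=\mu$, and let $\bar x,\bar z$ be the characteristic ending at $X\in Q$. By \eqref{contr}, $\bar x$ stays in $B(0,R_0)$ and $|\bar x(t)|\le Ce^{t-t_1}$. By \eqref{rem}, $|\dot{\bar z}|\le Ce^{3(t-t_1)}|\bar z|$. Hence $\bar z$ is bounded, and
$$|\bar z(0)-\bar z(t_1-t_2)|\le C\eps_0\qquad\text{for }t_2=\log(1/\eps_0).$$
Since $t_1\ge t_2+1$, the map $X\mapsto\bar z(t_1-t_2)=e^{\lambda t_2}\bar x(t_1-t_2)$ does not depend on $r$. Lemma \ref{le:flow} provides a circuit $\Psi$ of the stated size that approximates it within $\eps_0$.

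Let $e(t)$ be the essential supremum of $|z(t)-\bar z(t)|$ on the event $|u-\Psi(X)|\le\eps_0$. Then $e(0)\le C\eps_0$ and $\W(\rho(t),\bar\rho(t))\le e(t)+C\eps_0$. As long as $e\le1$, we have $|x(t)|\le Ce^{t-t_1}$ on this event, and \eqref{rem} yields
$$e(t)\le C\eps_0+C\int_0^te^{3(t'-t_1)}\big(e(t')+\eps_0\big)\,dt'.$$
The exponential weight has bounded integral. Thus $e\le C\eps_0<1$ on all of $[0,t_1]$.
\end{proof}

\section{Steering the crowd to a mixture}\label{sec:steer}

In this section all positions are written in the coordinates $u=x/r$.

\subsection{Digital maps}

An \emph{operation} is a schedule with $\theta\equiv0$ and with $V=0$ at both ends. Operations can be concatenated. We denote by $\Phi_\rho$ the flow map of an operation when the crowd starts from $\rho$.

\begin{definition}\label{def:exec}
An operation \emph{executes} a map $F$ on a set $D$ with error $\delta$ if $\|\Phi_\rho-F\|_{C^1(D)}\le\delta$ for every $\rho$, and
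$$\sup_D|\Phi_\rho-\Phi_{\rho'}|\le\delta\max_i|u_i-u_i'|$$
whenever $\rho,\rho'$ consist of the same masses placed at finitely many points $u_i\in D$ and $u_i'\in D$.
\end{definition}

\begin{definition}\label{def:digital}
A \emph{digital map of size $p$} has the form
$$F(u)=\alpha'\big(f(a)+\vartheta he_1\big)+\beta',\qquad\text{where }\ \alpha u_1+\beta=a+h,\quad a\in\Z,\quad 0\le h<1.$$
Here $\alpha,\alpha'\in[2^{-p},2^p]$, $|\beta|,|\beta'|\le2^p$ and $\vartheta\in[0,1]$. The function $f$ sends $m$-bit nonnegative integers to $d$-tuples of such integers, and is computed by a circuit of size at most $p$. The \emph{cells} of $F$ are the convex sets
$$\big\{|u|\le2^p,\ \ a+2^{-p}\le\alpha u_1+\beta\le a+1-2^{-p}\big\},\qquad 0\le a<2^m.$$
The map is \emph{scalar} if its values lie in $\R e_1$.
\end{definition}

The following result is proved in the Appendix.

\begin{proposition}\label{pr:digital}
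Let $p$ be large and $r\le\exp(-p^C)$. Every digital map $F$ of size $p$ can be executed on the union of its cells, with error $2^{-p}$, in time $p^C\log(1/r)$.

If $F$ is scalar and $2\le R\le2^p$, the same holds for $\chi_R\circ F$, where $\chi_R(u)=u_1e^{-u_1^2/R^2}e_1$. In this case the operation can be chosen so that every $\Phi_\rho$ maps the whole ball $B(0,R)$ into itself.
\end{proposition}

We now fix a large integer $\ell$ and set
$$\delta=2^{-\ell^2},\qquad\gamma=2^{-3\ell},\qquad\Lambda=2^{6\ell}.$$
We also fix $N=n^{d+2}\le2^\ell$, with $n$ a power of two. All digital maps below have size $p=\ell^{C_1}$, for a constant $C_1\ge3$ independent of $r$. We take $r=\exp(-p^C)$, so that each is executed with error $\delta/2$ in time $\ell^C$.

Scalar maps are always followed by $\chi_{1/\delta}$. Their values and slopes will be $2^{O(\ell)}$, so this changes them by less than $\delta/2$ in $C^1$. Thus every digital map is executed with error $\delta$, and scalar operations preserve $B(0,1/\delta)$.

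A \emph{word} is an integer $0\le A<2^{3\ell}$. A point $u$ \emph{stores} $A$ if
$$A+2\gamma\le u_1\le A+1-2\gamma,\qquad |u-u_1e_1|\le1.$$
The fractional part of $u_1$ is the \emph{tail} of $u$. A \emph{rule} is a word-valued function $\phi(A,b)$ of a word and an $\ell$-bit integer, computed by a circuit of size $\ell^C$. Given a rule and a shift $\xi\in[0,1]$, the \emph{reading map} is the scalar digital map
\begin{equation}\label{read}
u\mapsto\big(\phi(A,b\bmod2^\ell)+h\big)e_1,\qquad \Lambda u_1+\xi=\Lambda A+b+h,
\end{equation}
where $A$ and $0\le b<\Lambda$ are integers and $0\le h<1$. Its derivative is $\Lambda\,e_1\otimes e_1$. If $u$ stores a word, then $A$ in \eqref{read} is that word, because $\Lambda\gamma>1$.

\subsection{Drawing random bits}

\begin{lemma}\label{le:bits}
Suppose that $\rho$ has been reached from $\rho_0$ in time $T_0\le2^{\ell/2}$, and that all its mass except a fraction $\eps_1$ stores words. Let $\phi$ be a rule. There are scalar operations, of total duration $(T_0+1)\ell^C$, with the following effect. Under a suitable coupling, and outside an event of probability $C(\eps_1+2^{-\ell})$, an individual that stored $A$ ends up storing $\phi(A,b)$, where $b$ is uniform on $\{0,\dots,2^\ell-1\}$ and independent of $A$.
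\end{lemma}

\begin{proof}
Apply $J=\lceil C(T_0+1)\rceil\le2^\ell$ reading maps. The first $J-1$ leave the word unchanged and the last uses $\phi$. Call an initial point \emph{regular} if it stores a word and all $J$ numbers $h$ that it meets in \eqref{read} lie in $[3\gamma,1-3\gamma]$.

Choose the shifts independently and uniformly. The position of a point before a step depends only on earlier shifts, so each $h$ is uniform. By Fubini's theorem we can fix the shifts so that the irregular points have mass at most $\eps_1+6J\gamma$.

Let $Z(u)$ be the pair $(A,b\bmod2^\ell)$ read at the last step. Take a regular $u$, an integer $0\le b'<2^\ell$, and $u'=u+b'\Lambda^{-J}e_1$. After $k<J$ steps, the images of $u'$ and $u$ differ by
$$b'\Lambda^{k-J}\big(e_1+O(k\delta)\big).$$
This follows by induction from the $C^1$ estimate in Definition \ref{def:exec}: since $2^{\ell+1}/\Lambda<\gamma$, the two points enter each of these steps in a common cell. At the last step their values of $\Lambda u_1+\xi$ differ by $b'+O(2^\ell J\delta)$. Therefore $Z(u')=Z(u)+(0,b')$, with addition modulo $2^\ell$.

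By \eqref{BV} and the choice of $J$, the translation $u\mapsto u'$ changes $\rho$ by at most $2^{-\ell}$ in total variation. So the law of $Z$ is within $C(\eps_1+2^{-\ell})$ in total variation of each of its shifts in the second variable. Averaging over $b'$ proves the claim.
\end{proof}

\subsection{Transmitting a table}

Let $G=\{1,\dots,n\}^d$, and let $D$ be the union of the balls $B(g,1/4)$ with $g\in G\cup\{0\}$. Vectors of parameters and finite configurations of points carry the maximum norm $\|\cdot\|$.

\begin{lemma}\label{le:write}
There is $\eta\ge\exp(-n\ell^C)$ and, for each $w\in[-\eta,\eta]^G$, an operation of duration $2$ whose flow $\Phi_{\rho,w}$ moves the points of $D$ by at most $\delta$ and has the following property. Put $w_0=0$. Let $\rho,\rho'$ consist of the same masses at points $u_i,u_i'\in B(g_i,1/4)\subset D$. Then
$$\Phi_{\rho,w}(u_i)-\Phi_{\rho',w'}(u_i')=u_i-u_i'+(w_{g_i}-w'_{g_i})e_1+O(\delta)\big(\|u-u'\|+\|w-w'\|\big).$$
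\end{lemma}

\begin{proof}
Convolve $\one_{[-1/2,1/2]}$ with a Gaussian of variance $\ell^{-3}$. The result is entire and bounded by $e^{\ell^3}$ for $|\operatorname{Im}t|\le1$. Truncate its Chebyshev series on $[-2n,2n]$ at degree $n\ell^4$. We obtain a polynomial $P$, bounded by $2$ on this interval, that is within $\delta^3$ in $C^1$ of $1$ for $|t|\le1/3$, and of $0$ for $2/3\le|t|\le2n$. On the whole line, $|P(t)|\le2(2+|t|)^{n\ell^4}$.

For $g\in G$ put $P_g(u)=(u_1-g_1)\prod_{i}P(u_i-g_i)$ and
$$f_g(x)=r^2e^{i\xi_0\cdot x}\varphi_0(x)\,P_g\Big(\frac{\sin\kappa x_1}{\kappa r},\dots,\frac{\sin\kappa x_d}{\kappa r}\Big),\qquad\kappa=\frac{\varrho}{dn\ell^4+1}.$$
Lemma \ref{le:cone}(i) gives $\operatorname{Re}f_g=W*\sigma_g$ with $\|\sigma_g\|_1\le\exp(n\ell^C)$. For $|u|\le Cn$, the argument of $P_g$ is $u+O(r^2n^3)$, and $e^{i\xi_0\cdot x}\varphi_0(x)=1+O(rn)$, both in $C^1$ with respect to $u$. Hence the rescaled field $Y_g(u)=r^{-1}(H*\sigma_g)(ru)$ satisfies
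\begin{equation}\label{plateau}
|Y_g-\one_{\{g=g'\}}e_1|\le\delta^2\qquad\text{on }B(g',3/10),\quad g'\in G\cup\{0\}.
\end{equation}

Take $\eta=r^2/(1+\sum_g\|\sigma_g\|_1)$. Keep $\theta=0$ and $V=0$, and add for $0\le t\le2$ the positive density
$$\min\{t,2-t\}\sum_{g\in G}\big(\eta|\sigma_g|+w_g\sigma_g\big).$$
Its rescaled field is $O(r)$ in $C^1$. By \eqref{rem}, for $|u|\le Cn$ the rescaled field $E_\rho$, its derivative and its Lipschitz constant with respect to the configuration are also $O(r)$. Points therefore move by $O(r)$, and the differences $\Delta_i$ between corresponding atoms obey
$$\dot\Delta_i=\min\{t,2-t\}\sum_g(w_g-w_g')Y_g(u_i(t))+O(r)\|\Delta\|.$$
Integrate, using \eqref{plateau} and $n^d\delta^2\le\delta$.
\end{proof}

\begin{proposition}\label{pr:table}
Let $y_0,\dots,y_{N-1}$ be arbitrary $\ell$-bit integers. Let the crowd consist of atoms $u_i\in B((i+\frac12)e_1,\frac1{10})$, $0\le i<N$, with arbitrary masses. There are operations of total duration at most $n\ell^C$ after which each atom $i$ stores $i+2^\ell y_i$, has tail in $[3\gamma,1-3\gamma]$, and lies within $\delta$ of $\R e_1$.
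\end{proposition}

\begin{proof}
Split the binary digits of $i$ into a \emph{layer} $j(i)\in\{1,\dots,n\}$, a \emph{batch} $q(i)\in\{1,\dots,n\}$ and a \emph{site} $g(i)\in G$. We use parameters $w=(w_{q,g})\in[-\eta,\eta]^{n^{d+1}}$ and write $w[i]=w_{q(i),g(i)}$. Within a layer, different atoms have different parameters.

\emph{Step 1: writing.} For $q=1,\dots,n$ perform three operations. First execute the digital map which, for $i\le u_1<i+1$, is
$$u\mapsto\one_{\{q(i)=q\}}\,g(i)+\frac{u_1}{8N}e_1.$$
Then apply Lemma \ref{le:write} with the parameters $w_{q,\cdot}/(8N)$. Finally execute $u\mapsto(8Nu_1\bmod8N)e_1$.

Each round changes the first coordinate of an atom by $O(N\delta)$. The atoms therefore stay in cells that do not depend on $w$. For two parameters $w,w'$, a round transforms the differences of positions by
$$\Delta_i\mapsto(\Delta_i\cdot e_1)e_1+\one_{\{q(i)=q\}}(w-w')[i]\,e_1+O(N\delta)\big(\|\Delta\|+\|w-w'\|\big).$$
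Each atom belongs to exactly one batch. Its position $X_i^0(w)$ after all rounds thus satisfies the case $k=0$ of
\begin{equation}\label{gain}
\big|X_i^k(w)-X_i^k(w')-\Lambda^k(w-w')[i]\,e_1\big|\le C(nN+k)\delta\,\Lambda^k\|w-w'\|.
\end{equation}

\emph{Step 2: reading.} Let $J\le n\ell^C$ be the least integer with $\Lambda^{-J}\le\eta$. We apply $J+n\le2^\ell$ reading maps, and denote by $X_i^k(w)$ the positions after $k$ of them. The first $J$ maps leave the words unchanged. Map number $J+j$ replaces each word $i<N$ of layer $j$ by $i+2^\ell b$, and leaves all other words unchanged.

We choose the shifts inductively, together with nested cubes $\mathcal Q_k$ of parameters of half-side
$$\beta_k=\frac{\Lambda^{-\max\{k,J\}}}{32N},$$
starting with the cube centered at $0$. We require that for $w\in\mathcal Q_k$ each atom store a word independent of $w$, and that \eqref{gain} hold on $\mathcal Q_k$.

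Suppose this holds for $k$. If $k<J$, keep the center of the cube. If $k=J+j-1$, move each coordinate of the center by at most $2^\ell\Lambda^{-k-1}\le\beta_k/2$ so that the new center $w^*$ satisfies
\begin{equation}\label{aim}
\Lambda X_i^k(w^*)\cdot e_1\in y_i+\big[\tfrac18,\tfrac38\big]+2^\ell\Z\qquad\text{for all $i$ of layer $j$}.
\end{equation}
This is possible by \eqref{gain}. The linear term there can bring each of these numbers independently to $y_i+\frac14$ modulo $2^\ell$, and the error is at most $2^{O(\ell)}\delta$.

In both cases, choose $\xi\in[0,1/2]$ such that all $N$ numbers $\Lambda X_i^k(w^*)\cdot e_1+\xi$ are at distance at least $1/(8N)$ from $\Z$. Such a shift exists, because the excluded ones have measure at most $1/4$. Let $\mathcal Q_{k+1}\subset\mathcal Q_k$ have center $w^*$. On this cube the $N$ numbers differ from their values at $w^*$ by at most $2\Lambda^{k+1}\beta_{k+1}\le1/(16N)$.

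Each atom therefore enters the reading map in a cell independent of $w$, and its new tail is at least $1/(16N)-\delta\ge3\gamma$ away from $\Z$. By both estimates in Definition \ref{def:exec}, differences are transformed by
$$\Delta_i\mapsto\Lambda(\Delta_i\cdot e_1)e_1+O(\delta)\|\Delta\|.$$
This proves \eqref{gain} for $k+1$ and closes the induction. By \eqref{aim}, the integer read by atom $i$ at step $J+j(i)$ is $y_i$. Any $w\in\mathcal Q_{J+n}$ gives the required operations.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\emph{Step 1: the table.} By adding components of weight zero, we may assume that $N=n^{d+2}$ with $n$ a power of two. A mixture of $N$ laws is an equally weighted average of $N$ mixtures of two laws. This is Walker's alias method \cite{Wa}: complete a weight at most $1/N$ to $1/N$ using a weight at least $1/N$, remove this pair of contributions, and repeat.

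Choose $\ell=\lceil(S+\log N+\log(1/\eps))^C\rceil$. Let the $\ell$-bit integer $y_i$ encode the two circuits of the $i$-th pair and a rounding of their mixing probability. A universal circuit $\mathcal U(y,b)$ of size $\ell^C$ samples this pair from $\ell$ random bits $b$. We let it project its output onto $Q$, which does not increase the distance from $\mu$. For independent uniform $i$ and $b$, the law $\mu'$ of $\mathcal U(y_i,b)$ then satisfies $\W(\mu,\mu')\le3\eps/2$. Let $\Psi$ be given by Lemma \ref{le:exit} for $\mu'$ and $\eps_0=2^{-\ell/2}$. Its size is $\ell^C$, independently of $r$.

\emph{Step 2: gathering and labeling.} Use $\theta=-1$ and $V=0$ for a time $C\log(1/r)$, then raise $\theta$ to $0$ in unit time. By \eqref{contr}, the whole crowd now lies in $\{|u|\le1/10\}$. Execute $u\mapsto(u_1+\frac12)e_1$, so that every individual stores $0$. Apply Lemma \ref{le:bits} with the rule $\phi(A,b)=b\bmod N$. Outside an event of probability $C2^{-\ell}$, an individual now stores a uniform label $i\in\{0,\dots,N-1\}$. This has taken time $\ell^C$, and the whole crowd is still in $B(0,1/\delta)$.

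\emph{Step 3: concentration.} We must now make the crowd atomic up to an exponentially small error, because even a small stray mass acts on the rest through $K$. For $\xi\in\{0,1/10\}$ consider on $B(0,1/\delta)$ the scalar digital map
$$F_\xi(u)=\Big((a\bmod N)+\frac12+\frac{u_1-a-1/2}{10}\Big)e_1,\qquad a=\lfloor u_1-\xi\rfloor.$$
Let $B_i=B((i+\frac12)e_1,\frac1{10})$. The execution of either map sends its cells into $\bigcup_iB_i$, and maps each $B_i$ into itself with Lipschitz constant at most $1/2$. Every point of $B(0,1/\delta)$ belongs to a cell of at least one of the two maps. So one of them brings at least half of the mass outside $\bigcup_iB_i$ into this union.

First execute $F_0$, which sends the points storing $i$ into $B_i$. Then execute the better of the two maps $2k$ times. After the first $k$ of these steps, all mass except $2^{-k}$ lies in $\bigcup_iB_i$. After the remaining $k$, the part of this mass in each $B_i$ lies within $2^{-k}$ of a point $u_i\in B_i$. In the original coordinates, the crowd is within $C2^{-k}$ in $\W$ of a probability measure $\hat\rho$ carried by these $N$ points.

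\emph{Step 4: transmission.} Take the schedule that Proposition \ref{pr:table} provides for $\hat\rho$ and the table $(y_i)$, and apply it to the actual crowd. Its duration has a bound $T_1=n\ell^C$ independent of $\hat\rho$. We may thus choose $k=\lceil C(T_1+\log(1/r))\rceil$ in Step 3. By \eqref{gron}, the individuals that started within $2^{-k}$ of $u_i$ end within $\gamma$ of atom $i$. They therefore store $i+2^\ell y_i$. The time elapsed is at most $n\ell^C\le2^{\ell/2}$.

\emph{Step 5: sampling and release.} Apply Lemma \ref{le:bits} with the rule $\phi(A,b)=(A\bmod2^{2\ell})+2^{2\ell}b$. This takes time $n\ell^C$. Outside an event of probability $C2^{-\ell}$, an individual now stores the triple $(i,y_i,b)$, with $i,b$ independent and uniform. Execute the digital map, with $\vartheta=0$, that sends $(i,y,b)$ to $\Psi(\mathcal U(y,b))$. The hypothesis of Lemma \ref{le:exit} holds, and its schedule leads to a measure within $C2^{-\ell/2}\le\eps/2$ of $\mu'$.

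The total time is at most $n\ell^C$, as claimed. If $N=1$, we include $y_0$ in the last circuit and omit Steps 3 and 4. Lemma \ref{le:write} is then never used, so the control is carried by the finite set of Proposition \ref{pr:feedback}. \qed

\section{Lower bounds and applications}\label{sec:appl}

\begin{proof}[Proof of Theorem \ref{th:equiv}]
The first inequality is Theorem \ref{th:main} with $N=1$. For the second, take an admissible pair with $T\le\tau(\mu,\eps)+1$ and $\W(\rho(T),\mu)\le\eps$. The binary digits of a uniform point of $Q$ are independent fair bits. The circuit of Lemma \ref{le:flow} therefore generates a law within $\eps$ of $\rho(T)$.
\end{proof}

For lists $\omega,\omega'$ of $m^d$ bits, let $d_H(\omega,\omega')$ be the fraction of places where they differ.

\begin{lemma}\label{le:count}
Fix $s\ge0$ and $c_0>0$. Suppose that measures $\mu_\omega\in\PP(Q)$ satisfy
$$\W(\mu_\omega,\mu_{\omega'})\ge16\eps\,d_H(\omega,\omega'),\qquad \eps=c_0m^{-s-1}.$$
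For large $m$ and uniformly random $\omega$, we have $\tau(\mu_\omega,\eps)\ge c\,m^{d/(d+2)}$ with probability at least $1-e^{-m^d/16}$.
\end{lemma}

\begin{proof}
By Lemma \ref{le:flow}, the measures reachable in time at most $T$ are covered by $\exp(C(T+\log(1/\eps))^{d+2})$ balls of radius $\eps$. If $\tau(\mu_\omega,\eps)<T$, then $\mu_\omega$ lies in one of the concentric balls of radius $2\eps$. The lists corresponding to one such ball have mutual distances $d_H\le1/4$. By Hoeffding's inequality they have probability at most $e^{-m^d/8}$. Take $T=c\,m^{d/(d+2)}$ with $c$ small, and sum over the balls.
\end{proof}

The measures \eqref{atoms} satisfy the hypothesis with $\eps=1/(32m)$, because a mass $d_H(\omega,\omega')$ must travel a distance of at least $1/(2m)$.

\begin{proof}[Proof of Theorem \ref{th:rates}]
\emph{Lower bound.} For $s=0$, use \eqref{atoms}. For $s>0$, fix a nonzero function $\psi\in C_c^\infty((0,1)^d)$ with zero mean. For a small $c$, the densities
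$$f_\omega(x)=1+c\,m^{-s}\sum_k\omega_k\psi(mx-k)$$
belong to $\mathcal F_s$. The function $c\,m^{-1}\sum_k(\omega_k-\omega_k')\psi(mx-k)$ is $1$-Lipschitz, and testing with it gives $\W(f_\omega,f_{\omega'})\ge c\,m^{-s-1}d_H(\omega,\omega')$. In both cases apply Lemma \ref{le:count} with $m$ comparable to $\eps^{-1/(s+1)}$, using the monotonicity of $\tau$ in $\eps$.

\emph{Upper bound.} Divide $Q$ into $m^d$ equal cubes, with $m$ a power of two. If $s=0$, moving the mass of each cube to a vertex costs $C/m$.

If $s>0$, let $f\in\mathcal F_s$. On a small cube $I$, round the coefficients of a Taylor polynomial of $f$ and add a constant of order $m^{-s}$. This gives a polynomial $P_I>0$ on $I$, of bounded degree and with coefficients of $O(\log m)$ bits, such that $|f-P_I|\le Cm^{-s}$. Rescale it to have the same mass on $I$ as $f$. The $L^1$ error on $I$ remains at most $Cm^{-s-d}$. Since the discrepancy can be transported inside $I$, the total error in $\W$ is at most $Cm^{-s-1}$.

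The normalized density $P_I$ can be sampled within $m^{-s-1}$ by $O(\log m)$ successive bisections. At each one, the conditional probability is computed by integrating $P_I$, and is compared with $O(\log m)$ random bits. This is a circuit of size $(\log m)^C$.

For every $s\ge0$, the target is thus within $Cm^{-s-1}$ of a mixture of $m^d$ laws generated by circuits of size $(\log m)^C$. Theorem \ref{th:main}, with $m$ comparable to $\eps^{-1/(s+1)}$, concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
We use the following consequence of \cite{HILL,GGM}. If one-way functions exist, there are functions $F_z:\{0,1\}^k\to\{0,1\}$, with keys $z\in\{0,1\}^k$, that are computable in polynomial time and pseudorandom. This means that no randomized polynomial-time algorithm with oracle access distinguishes $F_z$, for random $z$, from a uniformly random function with nonnegligible advantage.

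Let $m$ be the least power of two above $k^a$, where $a$ is a constant to be chosen. Form $\omega$ from the first $m^d$ values of the oracle. This takes time polynomial in $k$. If the oracle is $F_z$, then $\mu_\omega$ is generated by a circuit of size polynomial in $k+\log m$, of degree independent of $a$. Theorem \ref{th:main} gives $\tau_\omega\le m^\beta$ for all large $k$, provided $a$ is large enough. If the oracle is uniformly random, Lemma \ref{le:count} gives $\tau_\omega\ge c\,m^{d/(d+2)}$ with probability tending to one. An algorithm separating the two cases would contradict pseudorandomness.
\end{proof}

\section{Concluding remarks}

Under our assumptions, the time needed to produce a configuration is governed by the difficulty of sampling it. Smoothness is one reason for a target to be easy, but not the only one. A product of middle-third Cantor measures, for instance, has sampling complexity polynomial in $\log(1/\eps)$, and so it is reached in a time polynomial in $\log(1/\eps)$.

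We have not determined the logarithmic factor in Theorem \ref{th:rates} or the best exponents in Theorem \ref{th:equiv}. The upper bounds use the gradient structure of $K$ and the freedom to place stewards outside $\Omega$, and we do not know how far these can be removed. Our controls also require exponentially fine precision, so they are not meant as practical strategies. It would be interesting to know how the minimal time changes when the individuals are subject to a small noise.

\appendix

\section{Realization of digital maps}

A \emph{program of size $q$} is a composition of at most $q$ maps of the following two kinds:
\begin{itemize}
\item affine maps $u\mapsto Au+b$, with $\det A\ge0$ and $|A|,|b|\le e^q$;
\item \emph{Gaussian shears} $u\mapsto u+a\,u_ie^{-tu_i^2}e_j$, with $i\ne j$, $|a|\le e^q$ and $e^{-q}\le t\le e^q$.
\end{itemize}
We first execute programs, and then approximate digital maps by programs.

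\begin{lemma}\label{le:program}
For large $q$ and $r\le\exp(-q^C)$, every program of size $q$ can be executed on $B(0,e^q)$, with error $e^{-q}$, in time $q^C\log(1/r)$.
\end{lemma}

\begin{proof}
Call a quantity \emph{moderate} if it is bounded by $\exp(q^C)$, independently of $r$. A product of polynomially many such bounds is again moderate. An \emph{elementary map} is either a positive diagonal linear map whose entries and their inverses are moderate, or a shear
$$u\mapsto u+a\,u_i^ke_j,\qquad i\ne j,\quad k\in\{0,1,2\},$$
with $a$ moderate.

\emph{Step 1: reduction to elementary maps.} We approximate the program in $C^1(B(0,2e^q))$, within $e^{-q}/2$, by a composition of $q^C$ elementary maps under which all intermediate images of the ball are moderate. The partial compositions of the program have moderate $C^2$ norms on this ball. It is thus enough to treat one factor, on a given moderate ball and with a given error whose inverse is moderate.

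If $\det A\ge0$, write $A=O_1DO_2$ with $O_1,O_2\in SO(d)$ and $D\ge0$ diagonal, and increase the entries of $D$ slightly. A rotation is a product of a bounded number of rotations in coordinate planes by angles at most $\pi/2$. Each of these is a product of three bounded linear shears. Translations are shears with $k=0$. This settles affine maps.

For a Gaussian shear, write $(x,y)=(u_i,u_j)$ and
$$f(x)=(1-2^{-k}tx^2)^{2^k}.$$
On a moderate interval, $f$ differs from $e^{-tx^2}$ in $C^2$ by $2^{-k}$ times a moderate number independent of $k$. We fix $k$ to be a sufficiently large power of $q$. Then $f=p_k\circ\dots\circ p_0$, where $p_0(x)=1-2^{-k}tx^2$ and $p_l(x)=x^2$ for $l\ge1$. All intermediate values lie in $[0,1]$.

Let $\Theta$ be the composition of the H\'enon maps
$$(x,y)\mapsto(p_l(x)-\kappa y,\ x),\qquad l=0,\dots,k.$$
Each is a product of a bounded number of elementary maps, and has Jacobian $\kappa$. Let $\Theta_1$ be the first component of $\Theta$. By the chain rule, on a moderate rectangle and for small $\kappa$, we have $\|\Theta_1-f\|_{C^2}\le\kappa B$ with $B$ moderate and independent of $\kappa$. Moreover,
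$$(D\Theta)^{-1}(0,\kappa^{k+1})=(-\partial_y\Theta_1,\ \partial_x\Theta_1).$$
Hence $\Theta^{-1}\big(\Theta(\cdot)+(0,b\kappa^{k+1})\big)$ is the time-$b$ flow of the field on the right.

This field is within $\kappa B$ in $C^1$ of $(0,f'(x))$. The flow of the latter is $(x,y+bf'(x))$, whose derivatives grow only linearly in $b$. By variation of constants, the two flows differ in $C^1$ by $\kappa$ times a moderate number, for moderate $b$. Taking $b=-a/(2t)$ and $\kappa=\exp(-q^C)$ gives the required approximation. The intermediate images under the factors of $\Theta^{-1}$ are moderate as well, because they are the partial compositions of $\Theta$ evaluated at the endpoint of the flow.

\emph{Step 2: execution.} We return to the coordinates $x=ru$. Each field below is multiplied by a Lipschitz time profile that vanishes at both ends, so as to form an operation.

A positive diagonal map is the flow of a linear gradient field, and takes time $q^C$. For the shear $u\mapsto u+a\,u_i^ke_j$, first contract the coordinate $x_j$ by the factor $r^2$. Then apply, with a time profile of integral one, the field
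$$V=a\,r^{3-k}\nabla(x_i^kx_j)=a\,r^{3-k}\big(x_i^ke_j+k\,x_i^{k-1}x_je_i\big).$$
Finally expand $x_j$ by $r^{-2}$. This takes time $C\log(1/r)$. If $E_\rho$ and the second term of $V$ were absent, the result would be exactly the desired shear.

Let $Y_t(u)$ be the ideal motion obtained by omitting these two errors throughout the composition. It has the form $Y_t=D_tG_t$. Here $D_t$ is diagonal with entries in $[r^3,r]$, and $G_t$ is a diffeomorphism such that $G_t$, $DG_t$, $D^2G_t$ and $(DG_t)^{-1}$ are moderate on $B(0,2e^q)$.

Write the true characteristic as $x(t)=Y_t(\zeta(t))$. As functions of $\zeta$, the two omitted fields are $O(r^4)$ and $O(r^5)$ in $C^1$, up to moderate factors, by \eqref{rem} and the formula for $V$. Multiplication by $(DY_t)^{-1}$ loses $r^{-3}$ and a moderate factor. Thus $\zeta$ moves in a field of $C^1$ norm at most $rB$, with $B$ moderate, for every $\rho$. For two atomic crowds as in Definition \ref{def:exec}, the last inequality in \eqref{rem} shows that the corresponding fields differ by at most $rB\max_i|\zeta_i-\zeta_i'|$.

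The total duration is $q^C\log(1/r)$. For $r\le\exp(-q^C)$ with $C$ large, Gronwall's lemma keeps $\zeta$ in $B(0,2e^q)$ and gives both estimates in Definition \ref{def:exec}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:digital}]
Here \emph{moderate} means bounded by $\exp(p^C)$. We construct a program of size $p^C$ that approximates $F$ in $C^1$ on its cells, with any prescribed error whose inverse is moderate.

\emph{Step 1: jumps.} We use a standard approximation by exponential sums; see \cite{BM}. For small $\Delta>0$ let
$$g(x)=\frac{2\Delta}{\sqrt\pi}\sum_{k\in\Z}e^{k\Delta}x\exp(-e^{2k\Delta}x^2).$$
The Fourier transform of $y\mapsto e^y\exp(-e^{2y})$ is $\frac12\Gamma(\frac{1-i\xi}2)$, which is $O(e^{-\pi|\xi|/4})$. Poisson summation gives
$$|g(x)-\operatorname{sign}x|+|xg'(x)|\le Ce^{-1/\Delta}\qquad(x\ne0).$$
Keep only the terms with $|k|\le\Delta^{-2}$. The truncated sum is within $Ce^{-1/(2\Delta)}$ of $\operatorname{sign}x$ in $C^1$ for $e^{-1/(2\Delta)}\le|x|\le e^{1/(2\Delta)}$.

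A \emph{jump} is a map $u\mapsto u+a\one_{\{u_i>b\}}e_j$, with $i\ne j$ and $a,b$ moderate. Shears with the same $i,j$ add under composition. Taking $\Delta=p^{-C}$, we see that a jump is approximated in $C^1$ by a program of size $p^C$, at all points where $|u|$ and $1/|u_i-b|$ obey given moderate bounds.

It therefore suffices to write $F$ on its cells as a composition of $p^C$ jumps and affine maps with moderate coefficients and nonnegative determinant, in which all thresholds are avoided by a margin $2^{-p-1}$. The approximation errors then grow only by a moderate factor.

\emph{Step 2: moving digits.} After an initial affine map, the point is $(a+h)e_1$. Linear maps onto $\R e_1$ are allowed, since they have determinant zero.

Suppose that $0\le u_1<2^{k+1}$ has fractional part at most $1-2^{-p}$, and that $u_j$ is an integer in $[0,2^l)$. The two successive jumps
$$u_j\mapsto u_j+2^l\one_{\{u_1>2^k-2^{-p-1}\}},\qquad u_1\mapsto u_1-2^k\one_{\{u_j>2^l-1/2\}}$$
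remove the leading bit of $u_1$ and make it the new leading bit of $u_j$. Repeating this, we can move any initial block of digits of $u_1$, in reversed order, to an empty coordinate.

In particular we can reach the point $he_1+\tilde ae_2$, where $\tilde a$ is $a$ reversed. A linear map sends it to $(\tilde a+\kappa h)e_1$, for any moderate $\kappa\ge0$. Thus the fractional part can be rescaled at will, at the price of reversing the digits.

\emph{Step 3: evaluating a circuit.} Regard the integer part of a point $xe_1$ as a register of $m'=O(p)$ bits, and assume that its fractional part is at most $1/2$. Let $b(x)$ be the leading bit of the register. A jump into the second coordinate, followed by an affine map onto $\R e_1$, realizes each of the maps
$$x\mapsto2x-(2^{m'}-1)b(x),\qquad x\mapsto x+a_0+a_1b(x)\quad(a_0,a_1\in\Z\text{ moderate}).$$
The first rotates the register cyclically and doubles the fractional part. With rotations, any bit can be made the leading one. The second map can then copy or negate this bit into an empty position, or erase it. Adding two bits into an empty field of two positions leaves their AND in the upper position.

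A circuit of size $O(p)$ is therefore evaluated, and its workspace cleared, by $O(p^2)$ such maps. If the fractional part is first multiplied by $2^{-Cp^2}$ using Step 2, it stays below $1/2$ throughout.

\emph{Step 4: output.} We include all necessary reversals in the circuit. After rescaling the fractional part once more, we reach $(A+\vartheta h)e_1$. The digits of $A$ are the reversed blocks $f_d(a),\dots,f_2(a)$, followed by the block $f_1(a)$. Move the first $d-1$ blocks to the coordinates $d,\dots,2$ as in Step 2. The result is $f(a)+\vartheta he_1$, and a final affine map gives $F$. Lemma \ref{le:program} proves the first assertion.

For the second, note that $\chi_R$ is a program: a projection, a Gaussian shear and a linear map onto $\R e_1$. Append it to the program just constructed. The new program approximates $\chi_R\circ F$ on the cells, and its values on all of $\R^d$ have norm less than $R/2$. Lemma \ref{le:program} executes it on a ball containing $B(0,R)$ with error less than $1$, so $B(0,R)$ is mapped into itself.
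\end{proof}

\end{document}
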